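# Catoni-type confidence sequences with an unknown moment bound: the sharp constant and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an adapted process with an unknown constant conditional mean, whose conditional absolute central moment of order $1+\alpha$, $\alpha\in(0,1]$, is at most $\nu_\alpha$. A Catoni-type confidence sequence (CS) uses $\nu_\alpha$ twice: to locate the interval and to set its width. We ask what is lost if the centre must be computed without $\nu_\alpha$. At error level $\delta$, the smallest time-uniform radius is then, to first order,
$$\Lambda_\alpha(\kappa)\,\nu_\alpha^{\frac1{1+\alpha}}\Big(\frac{\log(1/\delta)+\log\log t}{t}\Big)^{\frac\alpha{1+\alpha}},\qquad \kappa=\frac{\log(1/\delta)}{\log(1/\delta)+\log\log t},$$
where $\Lambda_\alpha$ is given by a variational formula.

For every $\alpha<1$ there is a critical value $\kappa_\alpha\in[1/7,1)$. Up to $\kappa_\alpha$, the function $\Lambda_\alpha$ equals the optimal constant for known $\nu_\alpha$, and beyond it $\Lambda_\alpha$ is strictly larger. In particular, the sharp iterated-logarithm constant is attained without knowing $\nu_\alpha$, although stitching by a union bound cannot attain it.

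## 1. Introduction

Confidence sequences for a heavy-tailed mean require prior information about the tails. This paper determines how much of that information is needed for estimation, as opposed to the drawing of error bars. We state the question, relate it to earlier work, and list the results.

Throughout, $\alpha\in(0,1]$ is fixed and known, and
$$p=1+\alpha,\qquad q=\frac{1+\alpha}{\alpha},\qquad \ell(t,\delta)=\log\frac1\delta+\log\log t,\qquad \kappa(t,\delta)=\frac{\log(1/\delta)}{\ell(t,\delta)}.$$
Definitions, remarks and proofs end with $\Box$.

### 1.1. Confidence sequences and the prior moment bound

A $(1-\delta)$-CS is a sequence of intervals that, with probability at least $1-\delta$, all contain the mean $\mu$. Wang and Ramdas (2023) and Bhatt et al. (2022b) built such sequences from the influence function of Catoni (2012) when the variance may be infinite.

Wei, Stoyanov, Chen and Chen (2024) work in a martingale model with the smallest admissible coefficient of the influence function,
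$$C_\alpha=\Big(\frac\alpha{1+\alpha}\Big)^{\frac{1+\alpha}2}\Big(\frac{1-\alpha}\alpha\Big)^{\frac{1-\alpha}2}.$$
By the stitching method of Howard et al. (2021), they obtain a width of order $\nu_\alpha^{1/p}(\ell(t,\delta)/t)^{1/q}$. The leading constant associated with $C_\alpha$ is
$$c_\alpha=\min_{\theta>0}\big(C_\alpha\theta^\alpha+\theta^{-1}\big)=\sqrt{1+\alpha}\,(1-\alpha)^{\frac{1-\alpha}{2(1+\alpha)}},\qquad c_1=\sqrt2 .$$

Two points in that paper suggest our question. First, $\nu_\alpha$ is treated as a prior input. The width must depend on some such input (Bahadur and Savage, 1956), but the tuning makes the location depend on it too. Second, their Remark 3.10 singles out the scale $\delta=(\log t)^{-r}$, at which the two terms of $\ell(t,\delta)$ are comparable. We ask:

> Is there a single sequence of centres that gives an optimal CS for every value of $\nu_\alpha$ at once? Does the answer depend on which term of $\ell(t,\delta)$ dominates?

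For $\alpha<1$, the answer changes from yes to no at a finite positive value of $r$.

### 1.2. Relation to adaptive mean estimation and sequential inference

At a fixed time and with $\nu_\alpha$ known, the constant $c_\alpha$ was attained by Lee et al. (2020) and Bhatt et al. (2022a). Van Parys and Zwart (2026) proved that it is optimal as $\delta\to0$.

For $\alpha=1$ and i.i.d. data, Lee and Valiant (2022) attain $\sqrt2$ at a fixed time without knowing the variance. For $\alpha<1$, their estimator is optimal up to constant factors (Lee et al., 2025), as is the median of means (Devroye et al., 2016). Hammouda et al. (2026) study a different problem, namely when the width itself can be learned from the data.

In the sequential setting, Whitehouse et al. (2025) give iterated-logarithm bounds under martingale dependence and a known moment bound. Ramdas and Martinez-Taboada (2026), also under a known moment bound, attain the Gaussian iterated-logarithm constant at each fixed i.i.d. law of positive finite variance. We know of no earlier sharp time-uniform result for unknown $\nu_\alpha$ and infinite variance.

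Several of our tools are borrowed. Intersecting intervals indexed by an unknown scale is the method of Lepski (1990), applied to means by Catoni (2012). Our block costs are a penalized version of the $\mathrm{KL}_{\inf}$ statistic, whose dual form appears in Honda and Takemura (2010) and Agrawal et al. (2020). The lower bound encodes the mean by a binary sequence, as in Duchi and Haque (2024). It uses laws with rare atoms, as in Devroye et al. (2016) and van Parys and Zwart (2026).

### 1.3. Our contributions

◇ We construct centres that do not depend on $\nu_\alpha$ and attain the constant $\Lambda_\alpha(\kappa(t,\delta))$ uniformly in time (Theorem 3.2). The new device is a count of *alarms*, which are past occasions on which a smaller scale looked implausible.

◇ We prove a matching lower bound for all estimators and every $\kappa\in[0,1]$ (Theorem 3.4).

◇ For $\alpha<1$, we show that $\Lambda_\alpha(\kappa)=c_\alpha$ exactly on an interval $[0,\kappa_\alpha]$, with $1/7\le\kappa_\alpha<1$ (Theorem 3.1).

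◇ We deduce a law of the iterated logarithm with constant $c_\alpha$ for an estimator that knows only $\alpha$ (Corollary 3.5). A union bound over time blocks cannot give this (Remark 3.6).

The results concern leading constants. The sample-size threshold is not explicit, and the estimator is not offered as a practical algorithm.

## 2. Problem set-up and preliminaries

### 2.1. Problem set-up

Let $(X_t)_{t\ge1}$ be a real process adapted to a filtration $(\mathcal F_t)$. As in Wei et al. (2024), assume that for all $t$, almost surely,

**(A1)** $\mathsf E[X_t\mid\mathcal F_{t-1}]=\mu$;

**(A2)** $\mathsf E[|X_t-\mu|^{p}\mid\mathcal F_{t-1}]\le\nu_\alpha$.

Write $\sigma=\nu_\alpha^{1/p}>0$. Here both $\mu$ and $\sigma$ are unknown. An *estimator sequence* consists of Borel functions $\widehat\mu_t(X_1,\dots,X_t)$. We seek one estimator sequence and deterministic numbers $r_t$ such that $[\widehat\mu_t-\sigma r_t,\widehat\mu_t+\sigma r_t]$ is a $(1-\delta)$-CS under (A1)–(A2), whatever the value of $\sigma$.

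### 2.2. A modulus for pairs of intensities

A *measure* will mean a nonnegative, finitely supported measure on $\mathbb R$, and $|a|$ denotes the total mass of $a$. For numbers $z,a\ge0$, put
$$\mathrm{kl}(z,a)=z\log(z/a)-z+a,$$
with $\mathrm{kl}(0,a)=a$, and $\mathrm{kl}(z,0)=\infty$ for $z>0$. This function is nonnegative, convex and positively homogeneous, and hence subadditive. For measures, put $\mathrm{KL}(\zeta\|a)=\sum_x\mathrm{kl}(\zeta\{x\},a\{x\})$.

**Definition 2.1.** The *gap* of a triple of measures $(\zeta,a,b)$ is $\int x\,\mathrm d(a-b)$. For $s_1,s_2>0$ and $I_1,I_2\ge0$, let $W_{s_1,s_2}(I_1,I_2)$ be the supremum of $|\text{gap}|^q$ over the triples satisfying
$$\int|x|^p\,\mathrm da\le s_1^p,\quad\int|x|^p\,\mathrm db\le s_2^p,\quad \mathrm{KL}(\zeta\|a)\le I_1,\quad\mathrm{KL}(\zeta\|b)\le I_2 .$$
For $\kappa\in[0,1]$, define
$$\Lambda_\alpha(\kappa)^q=\sup_{s\ge1,\ 0\le y\le1}\frac{W_{1,1}(1-\kappa,1-y)+W_{s,1}(\kappa,y)}{(1+s)^q}.\qquad\Box\tag{2.1}$$

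**Lemma 2.2.** *The function $W$ is nondecreasing in its four arguments. It is homogeneous of degree $q$ in $(s_1,s_2)$. In $(I_1,I_2)$, it is homogeneous of degree one and superadditive.*

*Proof.* The first two assertions are immediate. Define the *dilation* of a triple by $h>0$ by multiplying all masses by $h$ and all locations by $h^{-1/p}$. This preserves the moments, and multiplies the divergences and $|\text{gap}|^q$ by $h$. Homogeneity in $(I_1,I_2)$ follows.

For superadditivity, reflection and monotonicity let us consider two triples with gaps $g_1,g_2>0$. Put $g^q=g_1^q+g_2^q$ and $f_i=(g_i/g)^q$. Dilate triple $i$ by $1/f_i$, so that both gaps become $g$. The convex combination of the dilated triples with weights $f_1,f_2$ has gap $g$ and obeys the moment constraints. Its divergences are at most the sums of the original ones. $\Box$

**Lemma 2.3.** *We have $W_{1,1}(1,1)=(2c_\alpha)^q$. If $s_1\ge s_2$ and $u=(s_1-s_2)/(s_1+s_2)$, then*
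$$\frac{W_{s_1,s_2}(I_1,I_2)}{c_\alpha^q(s_1+s_2)^q}\le\min\Big\{\frac{1+u^2}2(I_1+I_2),\ \ \frac32I_1+\frac34I_2\Big\}.\tag{2.2}$$

The proof is in Appendix A.1.

### 2.3. Block costs

**Definition 2.4.** Fix $\ell\ge8$ and a block of $N$ consecutive observations. Let $\zeta$ put unit mass at each observation of the block. The *cost* of $(m,s)\in\mathbb R\times(0,\infty)$ is
$$I(m,s)=\inf_a\Big\{\mathrm{KL}(\zeta\|a)+\ell^2\Big(\frac{\int|x-\bar a|^p\,\mathrm da}{Ns^p}-1\Big)_+\Big\}.$$
The infimum is over nonzero measures $a$ whose barycentre $\bar a=|a|^{-1}\int x\,\mathrm da$ satisfies $|\bar a-m|<sN^{-1/q}$. $\Box$

The cost is a Borel function of the data. To see this, represent $a$ by weights $w_i>0$ on the observations and an additional measure $a'$. Then $\mathrm{KL}(\zeta\|a)\le\sum_i\mathrm{kl}(1,w_i)+|a'|$, with equality for some representation. For fixed $(w,a')$, the resulting objective is continuous in the data and the constraint is open. Hence $I(m,s)$ is upper semicontinuous.

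Directly from the definition,
$$I(m',s')\le I(m,s)\quad\text{whenever}\quad|m'-m|\le(s'-s)N^{-1/q}.\tag{2.3}$$

The next lemma is proved in Appendix A.2. The penalty in Definition 2.4 is what makes its bound independent of $N$.

**Lemma 2.5.** *Under (A1)–(A2), the cost on the block $X_{t+1},\dots,X_{t+N}$ satisfies*
$$\mathsf E\big[\exp\{(1-1/\ell)I(\mu,\sigma)\}\mid\mathcal F_t\big]\le\ell^7 .$$

**Lemma 2.6.** *Let $s_1\ge s_2$, and suppose that $I_h:=I(m_h,s_h)\le2\ell$ for $h=1,2$. As $\ell\to\infty$ and $\ell/N\to0$, uniformly in the data and in $m_h,s_h$,*
$$N|m_1-m_2|^q\le W_{s_1,s_2}(I_1+1,I_2+1)+o(\ell s_1^q).$$

*Proof.* Choose measures $a,b$ in Definition 2.4 with objective values at most $I_1+1$ and $I_2+1$. Both values are at most $3\ell$. Therefore
$$\int|x-\bar a|^p\,\mathrm da\le Ns_1^p(1+3/\ell).$$
Also $\mathrm{kl}(N,|a|)\le3\ell$, so $|a|/N\to1$. The same statements hold for $b$, with $s_2$ in place of $s_1$.

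Put $d=|\bar a-\bar b|$. Translate $(\zeta,a,b)$ by $-\bar b$ and divide all masses by $N$. The resulting gap has absolute value $d|a|/N$. By Minkowski's inequality and Lemma 2.2,
$$Nd^q\le(1+o(1))\,W_{s_1+d,s_2}(I_1+1,I_2+1).$$
By (2.2), the right side is $\mathcal O(\ell)(s_1+d)^q$. Hence $d=o(s_1)$ and $Nd^q=\mathcal O(\ell s_1^q)$. By Lemma 2.2, replacing $s_1+d$ by $s_1$ now costs only $o(\ell s_1^q)$. Finally, $N^{1/q}|m_1-m_2|\le N^{1/q}d+2s_1$, which gives the claim. $\Box$

## 3. Main results and proofs

We first describe the function $\Lambda_\alpha$, and then show that it is the optimal constant.

**Theorem 3.1 (Phase transition).** *The function $\Lambda_\alpha$ is finite, continuous and nondecreasing on $[0,1]$. For $\alpha=1$, it is identically $\sqrt2$. For $0<\alpha<1$, there is $\kappa_\alpha\in[1/7,1)$ such that*
$$\Lambda_\alpha(\kappa)=c_\alpha\ \text{ for }\kappa\le\kappa_\alpha,\qquad\Lambda_\alpha(\kappa)>c_\alpha\ \text{ for }\kappa>\kappa_\alpha .$$

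*Proof.* Finiteness follows from (2.2). Taking $s=1$ and $y=\kappa$ in (2.1) gives $\Lambda_\alpha\ge c_\alpha$.

*The flat part.* Let $\kappa\le1/7$ and $u=(s-1)/(s+1)$. Let $Q$ be the quotient in (2.1), divided by $c_\alpha^q$. Since $2/(1+s)=1-u$ and $q\ge2$, the term $W_{1,1}$ contributes at most $\frac12(1-u)^2(2-\kappa-y)$ to $Q$.

If $u\le1-\kappa$, apply the first bound in (2.2) to $W_{s,1}$. The total is largest at $y=1$, so
$$Q\le\tfrac12(1-u)^2(1-\kappa)+\tfrac12(1+u^2)(1+\kappa)=1-u(1-\kappa-u)\le1 .$$
If $u>1-\kappa$, the second bound gives
$$Q\le\tfrac12\kappa^2(2-y)+\tfrac32\kappa+\tfrac34y\le\tfrac1{98}+\tfrac3{14}+\tfrac34<1 .$$
Thus $\Lambda_\alpha=c_\alpha$ on $[0,1/7]$.

*Monotonicity and continuity.* Let $\kappa<\kappa'$ and $\vartheta=(1-\kappa')/(1-\kappa)$. By homogeneity,
$$W_{1,1}(1-\kappa,1-y)=W_{1,1}\big(1-\kappa',\vartheta(1-y)\big)+W_{1,1}\big(\kappa'-\kappa,(1-\vartheta)(1-y)\big).$$
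Bound the last term by the corresponding value of $W_{s,1}$, and merge it with $W_{s,1}(\kappa,y)$ by superadditivity. This gives $\Lambda_\alpha(\kappa)\le\Lambda_\alpha(\kappa')$. For $\kappa>0$, Lemma 2.2 also gives $\Lambda_\alpha(\kappa')^q\le(\kappa'/\kappa)\Lambda_\alpha(\kappa)^q$. Together with the flat part, this proves continuity.

*The case $\alpha=1$.* Write $a-b=(\sqrt a+\sqrt b)(\sqrt a-\sqrt b)$ at each atom. The Cauchy–Schwarz inequality and (A.2) give $W_{s_1,s_2}(I_1,I_2)\le(s_1+s_2)^2(I_1+I_2)$. Hence $\Lambda_1^2\le2$.

*The case $\alpha<1$.* It remains to show that $\Lambda_\alpha(1)>c_\alpha$. Define $v>0$ by $\cosh v=\Gamma:=1/\alpha$, and put $z=(\sinh v)/v$. Let $\zeta,a,b$ have masses $z,e^v,e^{-v}$ at the single point $e^{v/p}$. Both divergences equal $H:=\Gamma-1+\mathrm{kl}(z,1)$. Taking $s=e^{2v/p}$ and $y=1$ in (2.1), we obtain
$$\Lambda_\alpha(1)^q\ge\frac{\sinh^qv}{H\cosh^q(v/p)},\qquad\text{whereas}\qquad c_\alpha^q=\frac{\sinh^qv}{\Gamma^{q-1}(\Gamma-1)} .$$
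Log-convexity of $\cosh$ gives $\cosh^q(v/p)\le\cosh^2(v/2)\,\Gamma^{q-2}=\frac12(\Gamma+1)\Gamma^{q-2}$. It is therefore enough to show that $H<2\Gamma(\Gamma-1)/(\Gamma+1)$, that is,
$$\mathrm{kl}(z,1)<\frac{(\Gamma-1)^2}{\Gamma+1}.\tag{3.1}$$

Comparing power series gives $0<z-1\le(\Gamma-1)/3$. Hence $\mathrm{kl}(z,1)\le(z-1)^2/2\le(\Gamma-1)^2/18$, which proves (3.1) for $\Gamma<17$. For $\Gamma\ge17$, we have $v>3.5$ and $z>4$. Since $\log z<v$, it follows that $\mathrm{kl}(z,1)<\sinh v-z+1<\Gamma-3$, and (3.1) holds again. $\Box$

**Theorem 3.2 (Centres that do not use the moment bound).** *For every $\varepsilon>0$ there is $C=C(\alpha,\varepsilon)$ with the following property. For each $\delta\in(0,1/2]$ there is an estimator sequence, depending only on $\alpha,\varepsilon,\delta$, such that every process satisfying (A1)–(A2), with any $\mu$ and $\nu_\alpha$, obeys*
$$\mathsf P\Big[\,|\widehat\mu_t-\mu|\le\big(\Lambda_\alpha(\kappa(t,\delta))+\varepsilon\big)\,\sigma\Big(\frac{\ell(t,\delta)}t\Big)^{1/q}\ \text{ for all }t\ge C\log\frac1\delta\Big]\ge1-\delta .$$
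*If the estimators may also depend on $\nu_\alpha$, the same holds with $c_\alpha$ in place of $\Lambda_\alpha(\kappa(t,\delta))$.*

**Remark 3.3 (The mechanism).** The difficulty is to decide between a small scale with one mean and a large scale with another. The term $\log\log t$ arises because a process has about $\log t$ opportunities to mislead us.

Either process may use all these opportunities while behaving as if its scale were small. This produces the term $W_{1,1}$ in (2.1). However, a process can visibly exceed the small scale only a few times before that scale is discarded. For these few occasions we pay $\log(1/\delta)$ but no iterated logarithm. This is why the first argument of $W_{s,1}$ is only $\kappa$. $\Box$

*Proof of Theorem 3.2.*

**Step 1: reduction to a window.** For an integer $n$, write
$$D=\log(1/\delta),\qquad T=\log\log n,\qquad\ell=D+T,\qquad\kappa=D/\ell .$$
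We shall show that, when $n/D$ is large enough, some estimators satisfy
$$\mathsf P\big[\,|\widehat\mu_t-\mu|\le(\Lambda_\alpha(\kappa)+\varepsilon)\sigma(\ell/t)^{1/q}\text{ for all }n\le t\le n^2\big]\ge1-\delta.\tag{3.2}$$

This is sufficient. Put $n_0=\lceil C\log(1/\delta)\rceil$, $n_{j+1}=n_j^2$ and $\delta_j=\delta/(j+2)^2$. On $[n_j,n_{j+1})$, use (3.2) with parameters $(n_j,\delta_j,\varepsilon/2)$. As $C\to\infty$, uniformly in $j$ and $\delta$, we have $n_j/\log(1/\delta_j)\to\infty$ and $\log(j+2)=o(\log\log n_j)$. Thus, throughout this window,
$$\ell(n_j,\delta_j)=(1+o(1))\ell(t,\delta),\qquad\kappa(n_j,\delta_j)=\kappa(t,\delta)+o(1).$$
Continuity of $\Lambda_\alpha$ and $\sum_j\delta_j<\delta$ then give the theorem.

Below, $\eta\in(0,1/4)$ is a small constant depending only on $\alpha$ and $\varepsilon$. Asymptotic notation refers to $n/D\to\infty$ and is uniform in $\delta$. In this limit $\ell\to\infty$ and $\ell/n\to0$.

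**Step 2: construction.** Choose an integer $B$ with $(1+\eta)^{-B}\le\eta$. Put $t_j=\lceil n(1+\eta)^{j-B}\rceil$ for $j\ge0$, and let $M$ be the last index with $t_M\le n^2$. Then $t_B=n$ and $M=\mathcal O(e^T)$.

For $1\le j\le M$, block $j$ is $(t_{j-1},t_j]$. Its length is $N_j$ and its cost is $I_j(m,s)$. Note that $\ell/N_j\to0$ uniformly in $j$. Set $I_j=0$ for all other $j$, and let
$$S_j(m,s)=\sum_{j-B<i\le j}I_i(m,s).$$
Call $j\in\{1,\dots,M\}$ an *alarm* of $(m,s)$ if $S_j(m,s)>T+\eta\ell$.

A pair of rationals $(m,s)$ with $s>0$ is *retained at stage $k$* if it satisfies three rules.

- **(R1)** $S_j(m,s)\le(1+\eta)\ell$ for all $j\le k$.
- **(R2)** The pair $(m,s)$ has at most $\ell$ alarms $j\le k$.
- **(R3)** Let $s'=h\eta s$, where $h$ is any integer with $1\le h\le2+1/\eta$. Whenever $j\le k$ is among the first $2\ell$ alarms of $(m,s')$,
$$\sum_{j<i\le\min(j+B,k)}I_i(m,s)\le D+\eta\ell .$$

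Put $\rho_k=(\Lambda_\alpha(\kappa)+\varepsilon/2)(\ell/t_k)^{1/q}$. For $B\le k\le M$ and $t_k\le t<t_{k+1}$, define
$$\widehat\mu_t=\sup\{m-\rho_ks:\ (m,s)\text{ is retained at stage }k\},$$
with $\widehat\mu_t=0$ if this supremum is not finite. It is a countable supremum, so the estimator is Borel. It does not involve $\nu_\alpha$.

**Step 3: a pair near the truth is always retained.** Fix rationals $m_0,s_0$ with
$$\sigma<s_0\le(1+\eta)\sigma,\qquad|m_0-\mu|\le(s_0-\sigma)n^{-2/q}.$$
By (2.3), $I_j(m_0,s_0)\le I_j(\mu,\sigma)$ for every $j$. Apply Lemma 2.5 repeatedly, and then Markov's inequality. For $B'\le B$ and $0\le x\le2\ell$, this gives
$$\mathsf P\Big[\sum_{j<i\le j+B'}I_i(m_0,s_0)>x\ \Big|\ \mathcal F_{t_j}\Big]\le\ell^{7B}e^{2-x}\le e^{-x+\eta\ell/2}.\tag{3.3}$$

Rule (R1) therefore fails with probability at most $Me^{-\ell-\eta\ell/2}=o(\delta)$.

If (R2) fails, some residue class modulo $B$ contains $r=\lceil\ell/B\rceil$ alarms. The sums $S_j$ within one class involve disjoint blocks. By successive conditioning in (3.3), the probability of this is at most
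$$B\big(Me^{-T-\eta\ell/2}\big)^r=o(e^{-\ell})=o(\delta).$$

For (R3), each of the first $2\ell$ alarms of $(m_0,s')$ is a stopping time for $(\mathcal F_{t_j})_j$. There are $\mathcal O(\ell)$ such stopping times in all, and (3.3) applies after each of them. The failure probability is thus $\mathcal O(\ell)e^{-D-\eta\ell/2}=o(\delta)$. No factor $M$ appears here.

Consequently, with probability at least $1-\delta$, the pair $(m_0,s_0)$ is retained at every stage.

**Step 4: any two retained pairs are close.** This step is deterministic. Let $(m_1,s_1)$ and $(m_2,s_2)$ be retained at stage $k\ge B$, with $s_1\ge s_2$. Put $\Delta=|m_1-m_2|$. We claim that
$$\Delta\le\rho_k(s_1+s_2).\tag{3.4}$$
Choose $s'=h\eta s_1$ in $[s_2+\eta s_1,\ s_2+2\eta s_1)$, with $h$ an integer. This value is allowed in (R3) for $(m_1,s_1)$. Put $s''=\max(s_1,s')$.

We first count the alarms of $(m_1,s')$. Rule (R1), Lemma 2.6 on block $k$, and (2.2) give $t_k\Delta^q=\mathcal O(\ell s_1^q)$. For every block $i$ with $t_i\le t_k/\ell^2$, it follows that
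$$\Delta\le\eta s_1N_i^{-1/q}\le(s'-s_2)N_i^{-1/q}.$$
By (2.3), $I_i(m_1,s')\le I_i(m_2,s_2)$ for these blocks. Among them, every alarm of $(m_1,s')$ is therefore an alarm of $(m_2,s_2)$. Only $\mathcal O(\log\ell)$ other blocks have index at most $k$. By (R2) for $(m_2,s_2)$, the pair $(m_1,s')$ has at most $2\ell$ alarms up to stage $k$. Thus (R3) for $(m_1,s_1)$ applies to all of them.

Now consider only the last $B$ blocks, $k-B<i\le k$. Let $j$ be the first of them for which
$$\sum_{k-B<i\le j}I_i(m_1,s')>T+\eta\ell,$$
and put $j=k+1$ if there is none. If $j\le k$, then $j$ is an alarm of $(m_1,s')$. With all sums restricted to the last $B$ blocks, the definition of $j$, (R3), (R1) and (2.3) give
$$\sum_{i<j}I_i(m_1,s')\le T+\eta\ell,\qquad\sum_{i>j}I_i(m_1,s'')\le D+\eta\ell,\qquad\sum_iI_i(m_2,s')\le(1+\eta)\ell .$$

Apply Lemma 2.6 with scales $(s',s')$ to the blocks $i<j$, and with scales $(s'',s')$ to the blocks $i>j$. By superadditivity, there are $Y,Y'\ge0$ with $Y+Y'\le(1+\eta)\ell+B$ such that
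$$\Delta^q\sum_{i\ne j}N_i\le W_{s',s'}(T+\eta\ell+B,\,Y)+W_{s'',s'}(D+\eta\ell+B,\,Y')+o(\ell s_1^q).$$
Put $\ell'=(1+2\eta)\ell+2B$ and $\kappa'=(D+\eta\ell+B)/\ell'$. By (2.1) and Lemma 2.2, the two $W$-terms sum to at most $\ell'(s'+s'')^q\Lambda_\alpha(\kappa')^q$. Moreover,
$$\sum_{i\ne j}N_i\ge(1-2\eta-o(1))t_k,\qquad s'+s''\le(1+4\eta)(s_1+s_2),\qquad|\kappa'-\kappa|\le2\eta .$$
Since $\Lambda_\alpha$ is bounded and uniformly continuous, (3.4) follows for small $\eta$.

**Step 5: conclusion.** By (3.4), every retained pair $(m,s)$ satisfies $|\widehat\mu_t-m|\le\rho_ks$. On the event of Step 3, therefore,
$$|\widehat\mu_t-\mu|\le(1+\eta)\sigma\rho_k+\eta\sigma n^{-2/q}.$$
Since $t\le(1+\eta)t_k$ and $t\le n^2$, this proves (3.2) for small $\eta$.

If $\sigma$ is known, fix $s_0$ as in Step 3 and retain the pairs $(m,s_0)$ that satisfy (R1). Lemma 2.6 on the last $B$ blocks then gives
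$$\Delta^q\sum_iN_i\le W_{s_0,s_0}(\ell',\ell')+o(\ell s_0^q)=(2c_\alpha s_0)^q\ell'+o(\ell s_0^q).$$
The rest of the argument applies with $c_\alpha$ in place of $\Lambda_\alpha(\kappa)$. $\Box$

**Theorem 3.4 (Optimality).** *Let $\delta_n\in(0,1/2]$ satisfy $\log(1/\delta_n)=o(n)$ and $\kappa(n,\delta_n)\to\kappa$. Let $0<c<\Lambda_\alpha(\kappa)$. For all large $n$ and every estimator sequence, there is a process satisfying (A1)–(A2), for some $\mu$ and $\nu_\alpha$, such that*
$$\mathsf P\Big[\,|\widehat\mu_t-\mu|>c\,\sigma\Big(\frac{\ell(t,\delta_n)}t\Big)^{1/q}\text{ for some }n\le t\le n^2\Big]>\delta_n .$$
*If $c<c_\alpha$, one may take $\nu_\alpha=1$. Hence $c_\alpha$ cannot be improved even when $\nu_\alpha$ is known.*

*Proof.* We keep the notation $D,T,\ell$, with $\delta=\delta_n$.

**Step 1: two triples.** Suppose first that $c\ge c_\alpha$. By Theorem 3.1, $\kappa>0$, and there is $\kappa'\in(0,\kappa)$ with $c<\Lambda_\alpha(\kappa')$.

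Choose $s$, $y$ and two triples with positive gaps that nearly attain (2.1) at $\kappa'$. Dilate them to a common gap as in the proof of Lemma 2.2, with weights $f_1+f_2=1$. Delete any atoms at $0$, and multiply all masses by a factor slightly below one. Finally, within each triple, add the same very small mass to all three measures at every point of their joint support. This last operation preserves the gap and does not increase the divergences.

We obtain triples $(\zeta_h,a_h,b_h)$, $h=1,2$, both with gap $g>c(1+s)$. The three measures in each triple have a common support, which avoids $0$. The $p$-th absolute moment of $a_2$ is below $s^p$, and those of $a_1,b_1,b_2$ are below $1$. The numbers
$$J_h=f_h\mathrm{KL}(\zeta_h\|a_h)\quad(h=1,2),\qquad J_0=f_1\mathrm{KL}(\zeta_1\|b_1)+f_2\mathrm{KL}(\zeta_2\|b_2)$$
satisfy
$$J_0<1,\qquad J_1+J_2<1,\qquad J_2<\kappa.\tag{3.5}$$

If $c<c_\alpha$, do the same with $s=1$ and $\kappa'=y=1/2$. The last inequality in (3.5) will not be needed in that case.

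**Step 2: ideal observations.** Put
$$R=\lceil\ell^2\log n\rceil,\qquad M=\lceil\log n/\log R\rceil,\qquad t_0=0,\qquad t_k=nR^{k-1}\quad(1\le k\le M).$$
Then $n\le t_k\le n^2$, $M\le\log n$ and $\log M=T-o(\ell)$. Block $k$ is $(t_{k-1},t_k]$, with length $N_k$. Its first $\lfloor f_1N_k\rfloor$ times form *phase 1*, and the others form *phase 2*. Put $\gamma_k=\ell/N_k$ and $\epsilon_k=\gamma_k^{1/q}$.

Let $\omega_1,\dots,\omega_M$ be independent fair bits, and set
$$\mu_k=g\sum_{j\le k}\omega_j\epsilon_j,\qquad\mu=\mu_M .$$
Then $0\le\mu-\mu_k=\mathcal O(\epsilon_kR^{-1/q})$.

In block $k$, a *label drawn from* a measure $e$ equals $x\ne0$ with probability $\gamma_ke\{x\}$, and equals $0$ otherwise. In phase $h$, draw independent labels $Z_i$, from $b_h$ if $\omega_k=0$ and from $a_h$ if $\omega_k=1$. Define
$$Y_i=\mu_{k-1}-\epsilon_k\int x\,\mathrm db_h+\gamma_k^{-1/p}Z_i .$$
Given the bits, $Y_i$ has mean $\mu_k$. We also allow phase 2 to be *idle*, which means that no labels are drawn and $Y_i=\mu_k$.

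Call phase $h$ *ambiguous* if it is not idle and each support point $x$ occurs exactly $\lfloor f_h\ell\zeta_h\{x\}\rfloor$ times among its labels. These counts are $\mathcal O(\ell)=o(N_k)$. By Stirling's formula, for labels drawn from $e\in\{a_h,b_h\}$, uniformly in $k$,
$$\mathsf P[\text{phase }h\text{ is ambiguous}]=\exp\{-\ell f_h\mathrm{KL}(\zeta_h\|e)+o(\ell)\}.\tag{3.6}$$
Given ambiguity, all arrangements of the labels are equally likely, for either choice of $e$.

Evaluate the estimators on $Y$. Let $u_k$ be the proportion of the arrangements of two ambiguous phases in block $k$ for which
$$\widehat\mu_{t_k}\le\mu_{k-1}+\frac{g\epsilon_k}{1+s}.\tag{3.7}$$
It is a function of the bits and observations of earlier blocks.

Put $r_k=c(\ell(t_k,\delta)/t_k)^{1/q}$, so that $r_k\le(c+o(1))\epsilon_k$. Since $g>c(1+s)$, the following hold for large $n$:

- if $\omega_k=0$ and (3.7) fails, then $|\widehat\mu_{t_k}-\mu|>r_k$;
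- if $\omega_k=1$ and (3.7) holds, then $|\widehat\mu_{t_k}-\mu|>s\,r_k$.

**Step 3: making the mean constant.** In block $k$, put $\pi_k=(N_kM\sqrt\ell)^{-1}$ and
$$X_i=Y_i+\frac{\mu-\mu_k}{\pi_k}\,V_i,$$
where the $V_i$ are Bernoulli($\pi_k$) variables, independent of each other and of everything else. After $t_M$, put $X_i=\mu$. The added term has $L^p$ norm
$$(\mu-\mu_k)\pi_k^{-1/q}=\mathcal O\big((\ell^{3/2}M/R)^{1/q}\big)=o(1).$$

Suppose that the decision to idle is made before the phase begins, independently of the $V_i$. Then, for every fixed bit string, $X$ satisfies (A1). By Minkowski's inequality it satisfies (A2) with $\sigma=s$, and with $\sigma=1$ if $a_2$ is never used.

The event that all $V_i$ vanish is independent of the bits and of $Y$, and has probability at least $1-\ell^{-1/2}$. So the failure probability for $X$ is at least $1-o(1)$ times that for $Y$. It suffices to bound the latter from below with random bits, since some fixed bit string does at least as badly as the average.

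**Step 4: the case $c<c_\alpha$.** Here $s=1$, and we never idle. Given the past, the probability of a failure at $t_k$ is at least
$$\tfrac12(1-u_k)e^{-(J_0+o(1))\ell}+\tfrac12u_ke^{-(J_1+J_2+o(1))\ell}\ge e^{-(1-2\beta)\ell}$$
for some fixed $\beta>0$. Since $Me^{-\ell}=\delta e^{-o(\ell)}$, some failure occurs with probability at least $1-\exp(-\delta e^{\beta\ell})$. For $\delta\le1/2$ and large $n$, this exceeds $3\delta/2$, as required.

**Step 5: the case $c\ge c_\alpha$.** Here $\kappa>0$, so $\delta\to0$. Call block $k$ *triggered* if $\omega_k=1$, phase 1 is ambiguous, and an independent coin shows heads. By (3.6), we can choose the biases of the coins so that every block is triggered with the same probability
$$\varpi=\min\{1/(4M),\ e^{-(J_1+o(1))\ell}\}.$$
Let $\tau$ be the first triggered block, with $\tau=\infty$ if there is none. Consider two laws.

- Under $\mathsf P_0$, phase 2 is idle whenever $\omega_k=1$. This law has $\sigma=1$.
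- Under $\mathsf P_1$, the same rule applies, except that phase 2 of block $\tau$ uses $a_2$. This law has $\sigma=s$.

The two laws agree until the end of phase 1 of block $\tau$, and $\mathsf P_0[\tau\le M]\le1/4$. Let $G=\{\sum_ku_k\ge M/2\}$.

Suppose that $\mathsf P_0[G]\ge1/2$. Counting only failures at $t_\tau$, we obtain
$$\mathsf P_1[\text{failure}]\ge e^{-(J_2+o(1))\ell}\,\varpi\,\mathsf E_0\sum_ku_k\mathbf 1\{\tau\ge k\}\ge\frac{M\varpi}8\,e^{-(J_2+o(1))\ell}.$$
The ratio of the right side to $\delta$ tends to infinity, because $J_2<\kappa$ and $J_1+J_2<1$.

Suppose instead that $\mathsf P_0[G]<1/2$. Let $F_k$ be the event that $\omega_k=0$, both phases of block $k$ are ambiguous, and (3.7) fails. Given the past, its probability is at least $(1-u_k)\beta_0$, where $\beta_0=e^{-(J_0+o(1))\ell}$. Let $F=\bigcup_kF_k$. Decomposing according to the first $F_k$ that occurs gives
$$\mathsf P_0[F]\ge\beta_0\,\mathsf E_0\Big[\mathbf 1_{F^c}\sum_k(1-u_k)\Big]\ge\frac{M\beta_0}2\Big(\frac12-\mathsf P_0[F]\Big).$$
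Thus $\mathsf P_0[F]\ge\min\{1/4,M\beta_0/8\}$. The ratio of this bound to $\delta$ also tends to infinity, because $J_0<1$. In either case one of the two laws gives the required process. $\Box$

**Corollary 3.5 (Law of the iterated logarithm without the moment bound).** *There is an estimator sequence, depending only on $\alpha$, such that every process satisfying (A1)–(A2) obeys*
$$\limsup_{t\to\infty}\Big(\frac t{\log\log t}\Big)^{\frac\alpha{1+\alpha}}|\widehat\mu_t-\mu|\le c_\alpha\,\nu_\alpha^{\frac1{1+\alpha}}\quad\text{almost surely}.$$
*Moreover, for every $c>c_\alpha$,*
$$\lim_{N\to\infty}\ \sup\ \mathsf P\big[\,|\widehat\mu_t-\mu|>c\,\sigma((\log\log t)/t)^{1/q}\text{ for some }t\ge N\big]=0,\tag{3.8}$$
*where the supremum is over all such processes, with all values of $\mu$ and $\nu_\alpha$. For $c<c_\alpha$, no estimator sequence satisfies (3.8), even with the supremum restricted to $\nu_\alpha=1$.*

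*Proof.* Take the estimators of Theorem 3.2 with $\varepsilon=1/j$ and $\delta=2^{-j}$, and use them on $[N_j,N_{j+1})$. Choose the increasing sequence $N_j$ so that $N_j\ge jC(\alpha,1/j)$ and $\log\log N_j\ge j^2$. On these ranges, $\kappa(t,2^{-j})\to0$ and $\ell(t,2^{-j})\sim\log\log t$. The failure probabilities are summable. This proves (3.8), which implies the almost sure bound. The last assertion follows from Theorem 3.4 with $\delta_n=1/2$. $\Box$

**Remark 3.6 (Stitching is not enough).** Let $\alpha<1$. Suppose that the block $[e^k,e^{k+1})$ has its own guarantee, valid for all $\nu_\alpha$, with error probability $\delta_k$ and $\sum_k\delta_k<\infty$. Then $\delta_k\le1/k$ for infinitely many $k$.

Run the proof of Theorem 3.4 with $M=1$, $T=0$, $\kappa=1$ and $\ell=D=\log k$. It shows that such a guarantee, even at the single time $\lceil e^k\rceil$, needs a constant of at least $\Lambda_\alpha(1)-o(1)$. Since $\Lambda_\alpha(1)>c_\alpha$, no such scheme yields (3.8) for all $c>c_\alpha$. $\Box$

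**Remark 3.7 (Joint dependence on time and confidence level).** Along $\delta=(\log t)^{-r}$, we have $\kappa=r/(1+r)$. For $\alpha<1$, ignorance of $\nu_\alpha$ is therefore free, to first order, exactly when
$$r\le r_\alpha:=\frac{\kappa_\alpha}{1-\kappa_\alpha}\in[1/6,\infty).$$
Thus the first transition scale of Wei et al. (2024) contains a phase transition in the optimal constant. There is no such transition when $\alpha=1$, or when $\nu_\alpha$ is known. $\Box$

## 4. Numerical illustration

We have no closed form for $\kappa_\alpha$, but explicit triples bound it from above. Take $\alpha=1/2$, the value used in the simulations of Wei et al. (2024). Then $q=3$ and $c_{1/2}^3=3\sqrt3/4<1.3$, so $c_{1/2}\approx1.091$.

Let $a$ and $b$ have masses $64$ and $1$ at the point $1$. Then $s=16$ and the gap is $63$. If $\zeta$ has mass $19$ there, the divergences are $\mathrm{kl}(19,64)<22$ and $\mathrm{kl}(19,1)<38$. Hence
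$$\Lambda_{1/2}(11/19)^3\ge\frac{(63/17)^3}{38}>1.33>c_{1/2}^3 .$$
It follows that $1/6\le r_{1/2}<11/8$. If $\zeta$ has mass $15$ instead, both divergences are below $27.24$, which gives $\Lambda_{1/2}(1)>1.23$.

For comparison, fix $\delta$ and take the benchmark tuning in Theorem 3.7 of Wei et al. (2024). Half of their width bound is asymptotic to about $10.1\,\sigma((\log\log t)/t)^{1/3}$. Corollary 3.5 gives the optimal constant $1.091$, with a centre that does not use $\sigma$. Their bound has the advantage of holding from a small, explicit sample size.

## Appendix A. Auxiliary proofs

### A.1. Proof of Lemma 2.3

We begin with three inequalities for numbers $a,b,z\ge0$ with $a+b>0$.

The function $\tau\mapsto(1-\tau^2)^{q/2}/(1-\tau)$ has supremum $c_\alpha^q$ on $[0,1)$. It is attained at $\tau=\alpha$, or approached as $\tau\to1$ when $\alpha=1$. Substituting $\tau=2\sqrt{ab}/(a+b)$ gives
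$$\frac{|a-b|^q}{(a+b)^{q-1}}\le c_\alpha^q(\sqrt a-\sqrt b)^2.\tag{A.1}$$

For $\lambda\in(0,1)$, let $G_\lambda=\lambda a+(1-\lambda)b-a^\lambda b^{1-\lambda}$. This is the minimum over $z$ of $\lambda\,\mathrm{kl}(z,a)+(1-\lambda)\,\mathrm{kl}(z,b)$. In particular,
$$(\sqrt a-\sqrt b)^2=2G_{1/2}\le\mathrm{kl}(z,a)+\mathrm{kl}(z,b).\tag{A.2}$$
For $a\ge b>0$, the quantity
$$\frac{G_\lambda}{\lambda(1-\lambda)}=b\int_1^{a/b}(a/b-x)\,x^{\lambda-2}\,\mathrm dx$$
is nondecreasing in $\lambda$. By continuity at $b=0$, we obtain for all $a\ge b$
$$(\sqrt a-\sqrt b)^2\le\tfrac94G_{2/3}\le\tfrac32\mathrm{kl}(z,a)+\tfrac34\mathrm{kl}(z,b).\tag{A.3}$$

Now take an admissible triple with gap $g$. Put $w=(1+u)/2=s_1/(s_1+s_2)$ and $\bar w=1-w$. Note that $q-1=q/p=1/\alpha$. Hölder's inequality, (A.1) and (A.2) give
$$|g|^q\le(s_1^p+s_2^p)^{1/\alpha}c_\alpha^q(I_1+I_2).$$
By Jensen's inequality, $(w^p+\bar w^p)^{1/\alpha}\le w^2+\bar w^2=(1+u^2)/2$. This proves the first bound in (2.2).

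For the second bound, note that $w^{-\alpha}s_1^p+\bar w^{-\alpha}s_2^p=(s_1+s_2)^p$. Writing $a,b$ for the masses at an atom, Hölder's inequality gives
$$|g|^q\le(s_1+s_2)^q\sum_{\text{atoms}}\frac{|a-b|^q}{(w^{-\alpha}a+\bar w^{-\alpha}b)^{1/\alpha}}.$$
If $a\ge b$, use $w^{-\alpha}a+\bar w^{-\alpha}b\ge a+b$, followed by (A.1) and (A.3). If $a<b$, then $w\ge\bar w$ implies
$$w^{-\alpha}a+\bar w^{-\alpha}b\ge\tfrac12(w^{-\alpha}+\bar w^{-\alpha})(a+b)\ge2^\alpha(a+b).$$
By (A.1) and (A.2), the summand is then at most $\frac12c_\alpha^q(\mathrm{kl}(z,a)+\mathrm{kl}(z,b))$. Summing over the atoms proves the second bound.

The first bound gives $W_{1,1}(1,1)\le(2c_\alpha)^q$. Conversely, let $a$ have masses $\frac12(1\pm\sqrt{1-\tau^2})$ at $\pm1$, let $b$ be its reflection, and let $\zeta$ have mass $\tau/2$ at each of $\pm1$. The gap is $2\sqrt{1-\tau^2}$, and both divergences equal $1-\tau$. Dilating and letting $\tau\uparrow\alpha$ gives equality. $\Box$

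### A.2. Proof of Lemma 2.5

Replace the observations by $\xi_i=(X_i-\mu)/\sigma$. For $(y_1,y_2)\in\mathbb R^2$, let $\phi(y_1,y_2)$ be the infimum of $\mathrm{KL}(\zeta\|a)+\ell^2d/N$ over measures $a$ and numbers $d\ge0$ such that
$$\int x\,\mathrm da=y_1,\qquad\int|x|^p\,\mathrm da-N-d\le y_2 .$$
Then $I(\mu,\sigma)\le\phi(0,0)$. The function $\phi$ is finite, nonnegative, convex, and nonincreasing in $y_2$. It therefore has a subgradient $(-u,-v)$ at the origin, with $v\ge0$. For all $a$ and all $d\ge0$,
$$\phi(0,0)\le\mathrm{KL}(\zeta\|a)+\frac{\ell^2d}N+u\int x\,\mathrm da+v\Big(\int|x|^p\,\mathrm da-N-d\Big).$$

Letting $d\to\infty$ shows that $v\le\ell^2/N$. Letting one atom of $a$ grow shows that $f(x):=1+ux+v|x|^p$ is nonnegative everywhere and positive at each $\xi_i$. Nonnegativity implies $|u|\le2v^{1/p}$. Taking $d=0$ and giving $\xi_i$ the weight $1/f(\xi_i)$, we get
$$I(\mu,\sigma)\le\sum_i\log f(\xi_i)-Nv.\tag{A.4}$$

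The function $f$ depends on the data, so we compare it with members of a fixed finite family. Put $(\tilde u,\tilde v)=(1-1/\ell)(u,v)$ and $\tilde f(x)=1+\tilde ux+\tilde v|x|^p$. Then
$$\tilde f\ge\max\{1/\ell,\ f^{1-1/\ell}\}.$$
Let $h=(\ell N)^{-1/p}$. Write $\tilde u=\lambda u_++(1-\lambda)u_-$, where $\lambda\in[0,1]$ and $u_-<u_+$ are consecutive multiples of $h$. Let $v'$ be the multiple of $1/N$ in $[\tilde v+1/N,\ \tilde v+2/N)$. Define $f_\pm(x)=1+u_\pm x+v'|x|^p$.

With $y=hx/\tilde f(x)$, we have $|y|^p\le|x|^p/(N\tilde f(x))$. Hence
$$f_+/\tilde f\ge1+(1-\lambda)y+|y|^p,\qquad f_-/\tilde f\ge1-\lambda y+|y|^p .$$
If $|y|\ge1$, both ratios are at least $1$. If $|y|<1$, they are at least $e^{(1-\lambda)y}$ and $e^{-\lambda y}$ respectively, because $e^z\le1+z+z^2$ for $|z|\le1$. In both cases $f_\pm>0$ and $f_+^\lambda f_-^{1-\lambda}\ge\tilde f$. By (A.4),
$$\exp\{(1-1/\ell)I(\mu,\sigma)\}\le e^2\max_\pm\prod_i\big(f_\pm(\xi_i)\,e^{-v'}\big).$$

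The functions $f_\pm$ belong to a deterministic family of at most $(4\ell^3+3)(\ell^2+2)$ positive functions. For each fixed member, (A1)–(A2) make the product a nonnegative supermartingale started at $1$. The conditional expectation is therefore at most $e^2(4\ell^3+3)(\ell^2+2)$, which is at most $\ell^7$ for $\ell\ge8$. $\Box$
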